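\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,dsfont}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Ind}{\mathds{1}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\alphaMax}{\overline{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Smix}{S_{\mathrm{mix}}}
\newcommand{\Vord}{V_{\mathrm{ord}}}
\newcommand{\Vopt}{V_{\mathrm{opt}}}
\newcommand{\Top}{\operatorname{top}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

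\title{The limits of reordering and stratification\\ for dependent rare events\\[4pt]
\large sharp bounds for maxima and order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of a union of $d$ events can be estimated by splitting the union according to the first event that occurs and sampling each piece conditionally. Andersen, Laub and Rojas-Nandayapa left open what this estimator gains from reordering and stratification. We show that, with both chosen optimally, its second moment is at most $(1+\oh(1))\log d$ times that of the best mixture of the same conditional distributions, and we construct examples attaining this factor. If each outcome may be shared among $m=d^{\oh(1)}$ events, the sharp factor is $(1+\oh(1))\kappa_m\log d$, for explicit constants $\kappa_m\sim1/\log m$. For the maximum of a nondegenerate normal vector with identical marginals, in fixed dimension and as the threshold grows, the variance is within $16/9$ of that of every unbiased black-box estimator with the same inputs. No smaller constant holds in all dimensions. For the tail of the $n$-th largest component, with $n\ge2$ fixed, the worst-case loss against the best mixture is instead of order $d^n$.
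\end{abstract}

\section{Introduction}

We begin with the case of extremes. Let $\bfX=(X_1,\dots,X_d)$ have maximum $M$, and suppose that we want
\[ \alpha(\gamma)=\Prob(M>\gamma)\,. \]
Assume that the marginal tails are known and that $\bfX$ can be simulated given $X_i>\gamma$. Andersen, Laub and Rojas-Nandayapa \cite{ALR} study two estimators which need only these inputs. With $E=\sum_i\Ind\{X_i>\gamma\}$ and $\alphaMax=\sum_i\Prob(X_i>\gamma)$, they are
\begin{align}
 \hat\alpha_1^{[1]}&=\frac1R\sum_{r=1}^R\frac{\alphaMax}{E_r}\,,\quad\text{and}\label{mixture}\\
 \hat\beta_1&=\sum_{i=1}^d\frac{\Prob(X_i>\gamma)}{R_i}\sum_{r=1}^{R_i}\Ind\{X_1\le\gamma,\dots,X_{i-1}\le\gamma\}_{i,r}\,.\label{partition}
\end{align}
In the \emph{mixture estimator} \eqref{mixture}, each replicate is conditioned on $X_i>\gamma$ for an index drawn with probability $\Prob(X_i>\gamma)/\alphaMax$. In the \emph{partition estimator} \eqref{partition}, the $R_i$ replicates of the $i$-th stratum are conditioned on $X_i>\gamma$. Both ideas go back at least to Karp and Luby \cite{KL}; see \cite{ABL,OMC} for the normal case.

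In \cite{ALR} the components are taken in their given order and the $R_i$ are equal. The authors expect the partition to compare well with the mixture when $d$ is large. They close with three topics for further work: stratification, the variance-minimising permutation, and the extension $\hat\beta_n$ of \eqref{partition} to order statistics. We determine how far the first two devices can take these estimators.

In the general set-up, $A_1,\dots,A_d$ are arbitrary events, $A=\cup_iA_i$ and $E=\sum_i\Ind\{A_i\}$. The targets are $\alpha=\Prob(A)$ and
\[ \beta_n=\Exp[Y\Ind\{E\ge n\}]\,, \]
where $Y\ge0$ is square integrable. Variances are normalised per replicate, and the \emph{second moment} of an estimator is its normalised variance plus the square of its mean. Our results are the following.
\begin{enumerate}
\item For any events and any $Y$, some order and allocation give $\hat\beta_1$ a second moment within a factor $\log d+\log\log d+\Oh(1)$ of that of the best mixture of the $\Prob(\,\cdot\mid A_i)$. For a vector with standard normal marginals, no partition and no allocation does better than $(1-\oh(1))\log d$, at any level $\gamma\ge0$. If an outcome may be shared among $m=d^{\oh(1)}$ strata, both bounds are multiplied by $(1+\oh(1))\kappa_m$, where $\kappa_1=1$, $\kappa_2=2-2\log2$ and $\kappa_m\sim1/\log m$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
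\item Let $d$ be fixed and $Y=1$. Suppose that the events have comparable probabilities, that double occurrences are much rarer than single ones, and that triple occurrences are much rarer still. Then the best partition estimator has variance within $16/9+\oh(1)$ of that of \emph{every} unbiased black-box estimator, adaptive or not. The constant is sharp over all $d$ (Theorem~\ref{thm:ai}).
\item For fixed $n\ge2$ and $Y=1$, the best permutation for $\hat\beta_n$ can lose a factor of order $d^n$ against the best mixture, which is the largest order possible. Ordering the $n$-subsets of events, instead of the events, reduces the loss to at most $(n+\oh(1))\log d$ (Theorem~\ref{thm:order}).
\end{enumerate}

The closest earlier comparison belongs to multiple importance sampling. Estimator \eqref{partition} is an instance of the \emph{maximum heuristic} of Veach and Guibas \cite{VG}, whose guarantee at a fixed allocation loses a factor $d$ against the mixture, cf.\ \cite[Chapter 9]{Veach}. Theorem~\ref{thm:upper} holds for arbitrary proposal densities, so it replaces that $d$ by $\log d$ once the allocation may be changed. Owen et al.\ \cite{OMC} bound the relative variance of \eqref{mixture} by $(d+d^{-1}-2)/4$, and He and Owen \cite{HO} optimise mixture probabilities. Bringmann et al.\ \cite{BLNRW} prove that order $d/\epsilon^2$ queries are necessary in the worst case for relative error $\epsilon$. These bounds do not compare the two estimators on a given problem. When the $\Prob(A_i)$ are equal and $Y=1$, choosing a partition is close to a concave-cost set cover problem, for which Cardinal and Dumeunier \cite{CD} compare the greedy partition with the best one. Our concern is how good the best one is.

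Sections~\ref{scn:beta1} and~\ref{scn:betan} define the estimators and a randomised allocation for them. Section~\ref{scn:efficiency} contains the bounds, and Section~\ref{scn:numerical} evaluates them on the test cases of \cite{ALR}.

\section{Estimators of $\beta_1$}\label{scn:beta1}

We suppress $\gamma$, and write $\beta=\beta_1>0$, $p_i=\Prob(A_i)>0$ and $\alphaMax=\sum_ip_i$. The density of $\Prob(\,\cdot\mid A_i)$ with respect to $\Prob$ is $f_i=\Ind\{A_i\}/p_i$. Also $\Exp[\,\cdot\,;B]=\Exp[\,\cdot\,\Ind\{B\}]$ and $H_d=\sum_{i\le d}1/i$.

\subsection{Weights and stratification}

\emph{Weights} are random variables $w_i\ge0$ such that $w_i=0$ off $A_i$ and $\sum_iw_i=1$ on $A$. They may depend on the whole outcome and on auxiliary randomness. They are \emph{$m$-sparse} if at most $m$ of them are nonzero at each outcome. With $R_i$ independent draws from $f_i$, the estimator
\[ \sum_{i=1}^d\frac1{R_i}\sum_{r=1}^{R_i}\Big(\frac{Yw_i}{f_i}\Big)_{i,r} \]
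is unbiased for $\beta$. Its variance is $\sum_i\sigma_i^2/R_i$, where
\[ a_i=\Exp[Yw_i]\,,\qquad s_i^2=\Exp[Y^2w_i^2/f_i;A_i]\,,\qquad \sigma_i^2=s_i^2-a_i^2\,. \]
Put
\[ V(w)=\Big(\sum_i\sigma_i\Big)^2\quad\text{and}\quad S(w)=\Big(\sum_is_i\Big)^2. \]
By Cauchy--Schwarz the variance with $R=\sum_iR_i$ draws is at least $V(w)/R$. Neyman's allocation $R_i\propto\sigma_i$ attains this up to rounding, which costs at most $d$ further draws. Hence $V(w)$ is the normalised variance under the best allocation.

The 1-sparse weights are the partitions of $A$ into sets $D_i\subseteq A_i$. An ordering of the events gives one of these, by assigning each outcome to the first event that occurs. For a partition and $Y=1$ we have
\begin{equation}\label{sigma}
 a_i=\Prob(D_i)\,,\qquad s_i^2=p_ia_i\,,\qquad\sigma_i^2=a_i(p_i-a_i)\,.
\end{equation}
Let $\Vord$ be the minimum of $V(w)$ over the $d!$ orderings. This is the best that reordering and stratification can do for $\hat\beta_1$. Let $V_m$ and $S_m$ be the infima of $V(w)$ and $S(w)$ over all $m$-sparse weights, so that $V_1\le\Vord$.

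\subsection{Relation to mixture importance sampling}

For a probability vector $t$, importance sampling from $f_t=\sum_it_if_i$ has second moment
\[ \Smix(t)=\Exp[Y^2/f_t;A]\,,\qquad\text{and we put}\qquad \Smix=\inf_t\Smix(t)\ge\beta^2. \]
Mixing $t$ with a little of the uniform vector shows that the infimum may be taken over positive $t$. The choice $t_i=p_i/\alphaMax$ gives \eqref{mixture}, whose second moment is $\alphaMax\Exp[1/E;A]$.

Let $\Top_m$ denote the sum of the $m$ largest entries of a vector, or of all entries if there are fewer. For a positive vector $t$ put $|t|=\sum_it_i$ and $T_m(t)=\Top_m(t_1f_1,\dots,t_df_d)$. Let $w^{t,m}$ give weight $t_if_i/T_m(t)$ to the indices in this sum, with ties broken by index. In other words, we list the events by decreasing $t_i/p_i$ and share each outcome among the first $m$ that occur. In particular $w^{t,1}$ comes from an ordering.

The next proposition is the argument of Veach and Guibas \cite{VG}, applied to sparse weights.

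\begin{Proposition}\label{prop:basic}
All weights satisfy
\begin{equation}\label{VS}
 V(w)+\beta^2\le S(w)\le\big(\sqrt{V(w)}+\beta\big)^2.
\end{equation}
Moreover $S(w^{t,m})\le|t|\Exp[Y^2/T_m(t);A]$ for every positive $t$, and
\begin{equation}\label{Sm}
 S_m=\inf_{t>0}\,|t|\Exp[Y^2/T_m(t);A]\,.
\end{equation}
In particular $S_d=\Smix$.
\end{Proposition}

\begin{proof}
The planar vectors $(\sigma_i,a_i)$ have lengths $s_i$ and sum $(\sqrt{V(w)},\beta)$. The triangle inequality and $s_i\le\sigma_i+a_i$ give \eqref{VS}. Next,
\[ S(w)=\inf_{t>0}|t|\sum_i\frac{s_i^2}{t_i}=\inf_{t>0}|t|\Exp\Big[Y^2\sum_{i:f_i>0}\frac{w_i^2}{t_if_i}\Big]. \]
If the weights at an outcome in $A$ are supported on $J$, the inner sum is at least $1/\sum_{i\in J}t_if_i$, by Cauchy--Schwarz. It is therefore at least $1/T_m(t)$ for $m$-sparse weights, with equality for $w^{t,m}$.
\end{proof}

\subsection{A randomised allocation}

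Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and define
\begin{equation}\label{kappa}
 \kappa_m=\Exp\Big[\Big(\sum_{j=1}^m\frac1{\Gamma_j}\Big)^{-1}\Big].
\end{equation}
Then $\kappa_1=1$. Since $\Gamma_1/\Gamma_2$ is uniform and independent of $\Gamma_2$, we also have $\kappa_2=2-2\log2$.

We will multiply the mixture probabilities by independent heavy-tailed variables, so that a few terms of $f_t$ can stand in for the whole sum. This device is borrowed from priority sampling \cite{DLT} and precision sampling \cite{AKO}, and a logarithmic overhead also appears in the latter. We need a version with the right constant.

\begin{Proposition}\label{prop:xi}
Let $\epsilon>0$ and $\Delta\ge1$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\sum_{j=1}^m(\Gamma_j+\epsilon/\Delta)^{-1}$. Then
\begin{equation}\label{cost}
 \Exp\xi_1\le\log(1+m\Delta/\epsilon)\,,
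\end{equation}
and for any $c_1,\dots,c_k>0$ with $1\le k\le\Delta$,
\begin{equation}\label{gain}
 \Exp\Big[\frac1{\Top_m(c_1\xi_1,\dots,c_k\xi_k)}\Big]\le\frac{\e^{\epsilon}\kappa_m}{c_1+\dots+c_k}\,.
\end{equation}
Furthermore, $\e^{-\epsilon}/\log(1+m/\epsilon)\le\kappa_m\le1/H_m$, so $\kappa_m\sim1/\log m$.
\end{Proposition}

\begin{proof}
Put $\delta=\epsilon/\Delta$. The densities of $\Gamma_1,\dots,\Gamma_m$ at $x$ sum to $\Prob(\Gamma_m>x)$. Hence $\Exp\xi_1=\Exp\log(1+\Gamma_m/\delta)$, and Jensen's inequality gives \eqref{cost}.

Let $(\Gamma_{ij})_{j\ge1}$ be the process defining $\xi_i$. The shifted points $\Gamma_{ij}+\delta$, $i\le k$, have the law of the unshifted points conditioned on none lying in $(0,\delta]$. That event has probability $\e^{-k\delta}\ge\e^{-\epsilon}$. It is thus enough to prove \eqref{gain} without the shift and without the factor $\e^\epsilon$.

The points $\Gamma_{ij}/c_i$ together form a Poisson process of rate $c=\sum_ic_i$. Its first $m$ points involve at most $m$ values of $i$, and each of them has $j\le m$. So $\Top_m(c_1\xi_1,\dots,c_k\xi_k)$ is at least the sum of their reciprocals, which has the law of $c\sum_{j\le m}1/\Gamma_j$. This proves \eqref{gain}.

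With $k=\Delta=1$ we get $1/\Exp\xi_1\le\Exp[1/\xi_1]\le\e^\epsilon\kappa_m$, and \eqref{cost} gives the lower bound on $\kappa_m$. For the upper bound, $u_j=1/(jH_m)$ sums to one over $j\le m$, so $(\sum_j1/\Gamma_j)^{-1}\le\sum_ju_j^2\Gamma_j$. The right side has mean $1/H_m$.
\end{proof}

\section{Estimators of $\beta_n$}\label{scn:betan}

The event $\{E\ge n\}$ is the union of the events $B_I=\cap_{i\in I}A_i$ with $|I|=n$. Section~\ref{scn:beta1} applies to this family, once its null members are dropped. Write $\Smix^{(n)}$ for the least second moment of a mixture of the $\Prob(\,\cdot\mid B_I)$.

The estimator $\hat\beta_n$ of \cite{ALR} orders the $A_i$ and assigns each outcome to the set $I$ of the first $n$ events that occur. Let $a_I$ be the probability assigned to $I$. For $Y=1$, the best order and allocation give the normalised variance
\[ \Vord^{(n)}=\min\Big(\sum_{|I|=n}\sqrt{a_I(\Prob(B_I)-a_I)}\Big)^2, \]
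where the minimum is over the $d!$ orderings of the $A_i$. Since $\Prob(B_I)\le\beta_n$ and $\sum_Ia_I=\beta_n$, Cauchy--Schwarz gives
\begin{equation}\label{trivial}
 \Vord^{(n)}\le\binom dn\beta_n^2\le\binom dn\Smix^{(n)}.
\end{equation}
One may instead list the $B_I$ in any order and assign each outcome to the first that occurs. This needs the same probabilities and the same samplers. We call it a \emph{subset ordering}.

\section{Efficiency results}\label{scn:efficiency}

We treat arbitrary dependence first, then asymptotic independence and normal vectors, and finally order statistics.

\subsection{Variance reduction for arbitrary events}

\begin{Theorem}\label{thm:upper}
Suppose that $E\le\Delta$, as is always true for $\Delta=d$. For $\epsilon>0$ put
\[ K_m=\e^\epsilon\kappa_m\log(1+m\Delta/\epsilon)\,. \]
Then
\[ V_m+\beta^2\le K_m\Smix\qquad\text{and}\qquad\Vord+\beta^2\le K_1\Smix\,. \]
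The first inequality also holds for arbitrary probability densities $f_i$, with $A_i=\{f_i>0\}$.
\end{Theorem}

\begin{proof}
Fix a positive probability vector $t$. Put $t_i'=t_i\xi_i$, with $\xi_i$ as in Proposition~\ref{prop:xi}, and let $\Exp_\xi$ average over the $\xi_i$. At an outcome in $A$, at most $\Delta$ of the numbers $c_i=t_if_i$ are positive, and their sum is $f_t$. By \eqref{gain} and Fubini's theorem, $\Psi=\Exp[Y^2/T_m(t');A]$ satisfies
\begin{equation}\label{Psi}
 \Exp_\xi\Psi\le\e^\epsilon\kappa_m\Smix(t)\,.
\end{equation}
Proposition~\ref{prop:basic}, Cauchy--Schwarz and \eqref{cost} now give
\[ \Big(\Exp_\xi\sqrt{S(w^{t',m})}\Big)^2\le\Exp_\xi|t'|\cdot\Exp_\xi\Psi\le K_m\Smix(t)\,. \]
So some realisation has $S(w^{t',m})\le K_m\Smix(t)$. Apply \eqref{VS} and take the infimum over $t$. The form of the $f_i$ is needed only to see that $w^{t',1}$ comes from an ordering.
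\end{proof}

With $\Delta=d$ and $\epsilon=1/\log d$ we have $K_1=\log d+\log\log d+\Oh(1)$.

\begin{Remark}
Matching a given mixture $t$ requires no further knowledge of the dependence or of $Y$. Draw the $\xi_i$, use the weights $w^{t',m}$, and take $R_i=\lceil Rt_i'/\Exp\xi_1\rceil$. This uses at most $R+d$ draws on average. It is unbiased given the $\xi_i$, so \eqref{Psi} bounds its variance by $K_m\Smix(t)/R$. For the mixture \eqref{mixture}, the resulting order is uniformly random.
\end{Remark}

\begin{Remark}
The comparison has to be of second moments. If $d=3$, $Y=1$ and the three pairs of events are the only patterns that occur, each with positive probability, then \eqref{mixture} has zero variance and no partition does.
\end{Remark}

\subsection{A matching lower bound}

Let $Z,Z_0,\dots,Z_d$ be independent standard normal variables, and define
\begin{equation}\label{example}
 X_i=|Z|\operatorname{sign}(Z_i-Z_0)\,,\qquad i=1,\dots,d\,.
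\end{equation}
Each $X_i$ is standard normal. Take $A_i=\{X_i>\gamma\}$ for some $\gamma\ge0$, take $Y=1$, and put $\tau=\Prob(|Z|>\gamma)$.

\begin{Theorem}\label{thm:lower}
For \eqref{example}, with $d\ge3$ and any $\gamma\ge0$, the mixture \eqref{mixture} has second moment at most $\tau^2H_d/2$, whereas
\begin{equation}\label{lower}
 S_m\ge\tfrac12\tau^2\kappa_m(\log d-1)^2\qquad\text{for }1\le m\le d\,.
\end{equation}
Consequently $V_m\ge(1-\oh(1))\,\kappa_m\log d\cdot\Smix$ as $d\to\infty$, uniformly in $m$ and $\gamma$.
\end{Theorem}

\begin{proof}
Given $Z_0$, the events $\{Z_i>Z_0\}$ are independent, and their common probability $\Theta$ is uniform on $(0,1)$. The number of them that occur is uniform on $\{0,\dots,d\}$. So $p_i=\tau/2$, and
\[ \alphaMax\Exp[1/E;A]=\frac{\tau d}2\cdot\frac{\tau H_d}{d+1}\le\frac{\tau^2H_d}2\,. \]

For \eqref{lower} we use \eqref{Sm}. By scaling and exchangeability we may take $|t|=1$ and $t_1\ge\dots\ge t_d$. Let $u(y)=t_{\lceil y\rceil}$ for $0<y\le d$, and $u(y)=0$ for $y>d$. This function is nonincreasing and has integral one.

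Write $\Theta=1-\e^{-x}$, where $x$ is standard exponential. Given $x$, the events $\{Z_i>Z_0\}$ have the same joint law as the events that $(i-1,i]$ contains a point of the Poisson process $(\Gamma_j/x)_{j\ge1}$. In this representation, at least one occurs exactly when $x\ge\Gamma_1/d$. The $j$-th index to occur is at least $\lceil\Gamma_j/x\rceil$. Hence the sum of $t_i$ over the first $m$ indices to occur is at most
\[ D(x)=\sum_{j=1}^mu(\Gamma_j/x)\,. \]
Since $f_i=2/\tau$ on $A_i$, and $|Z|>\gamma$ with probability $\tau$,
\[ \Exp[1/T_m(t);A]\ge\frac{\tau^2}2\Exp\int_{\Gamma_1/d}^\infty\frac{\e^{-x}}{D(x)}\dd x\,. \]
The substitution $y=\Gamma_j/x$ in each term shows that $\int_0^\infty D(x)x^{-2}\dd x=\sum_{j\le m}1/\Gamma_j$, whatever $t$ is. By Cauchy--Schwarz,
\begin{equation}\label{CS}
 \int_{\Gamma_1/d}^\infty\frac{\e^{-x}}{D(x)}\dd x\ge\frac{\psi(\Gamma_1)}{\sum_{j\le m}1/\Gamma_j}\,,\qquad\text{where}\quad\psi(y)=\Big(\int_{y/d}^\infty\frac{\e^{-x/2}}x\dd x\Big)^2.
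\end{equation}
The function $\psi$ is decreasing and convex, being the square of a positive function with these properties.

Let $g(y)=\Exp[(\sum_{j\le m}1/\Gamma_j)^{-1}\mid\Gamma_1=y]$, so that $g(y)\e^{-y}/\kappa_m$ is a probability density. The ratio
\[ \frac{g(y)}y=\Exp\Big[\Big(1+\sum_{j=1}^{m-1}\frac y{y+\Gamma_j}\Big)^{-1}\Big] \]
is nonincreasing. Therefore
\[ \int_0^\infty(y-2)g(y)\e^{-y}\dd y\le\frac{g(2)}2\int_0^\infty(y-2)y\e^{-y}\dd y=0\,, \]
and the density has mean at most $2$. By Jensen's inequality, the right side of the inequality in \eqref{CS} has expectation at least $\kappa_m\psi(2)$. Finally
\[ \sqrt{\psi(2)}=\int_{1/d}^\infty\frac{\e^{-y}}y\dd y\ge\int_{1/d}^1\frac{1-y}y\dd y\ge\log d-1\,, \]
which proves \eqref{lower}.

By \eqref{VS}, $\sqrt{V_m}\ge\sqrt{S_m}-\tau$. Proposition~\ref{prop:xi} gives $\kappa_m\ge1/(\e\log(1+d))$, so $S_m/\tau^2\to\infty$ uniformly. The last claim follows.
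\end{proof}

\begin{Corollary}\label{cor:G}
Let $G(d,m)$ be the supremum of $(V_m+\beta^2)/\Smix$ over all systems of $d$ events and all $Y$. As $d\to\infty$, uniformly in $1\le m\le d$,
\[ (1-\oh(1))\,\kappa_m\log d\le G(d,m)\le(1+\oh(1))\,\kappa_m\log(md)\,. \]
Thus $G(d,m)\sim\kappa_m\log d$ when $m=d^{\oh(1)}$. The supremum of $(\Vord+\beta^2)/\Smix$ is asymptotic to $\log d$.
\end{Corollary}

A bounded loss therefore requires some outcomes to be shared among a positive power of $d$ strata. For instance, averaging the weights of $m=d^{\oh(1)}$ orderings is not enough, since the average is $m$-sparse.

\begin{Example}
In \eqref{example} every ordering has $a_i=\tau/(i(i+1))$. By \eqref{sigma}, equal allocation gives $\hat\beta_1$ a relative variance of order $d$. The best allocation reduces this to $(\frac12+\oh(1))\log^2d$. The untuned mixture \eqref{mixture} achieves $(\frac12+\oh(1))\log d$.
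\end{Example}

\subsection{Efficiency under asymptotic independence}

From here on $Y=1$. If the events seldom occur together, the variances are much smaller than $\alpha^2$ and second moments say little. We now compare the variances themselves, and against a wider class of competitors.

\begin{Definition}
A \emph{black-box estimator} makes a fixed number $R$ of draws, each from the distribution conditional on some $A_i$. It observes each outcome in full, and may choose the next index using earlier outcomes and its own randomness. It is \emph{unbiased} if it has mean $\Prob'(A)$ under every probability $\Prob'\ll\Prob$ with $\Prob'(A_i)=p_i$ for all $i$. Let $\Vopt$ be the infimum of $R$ times the variance under $\Prob$, over all $R$ and all such estimators.
\end{Definition}

The class contains \eqref{mixture} and \eqref{partition}, as well as versions with signed weights or with the $\Ind\{A_i\}$ as control variates. An estimator may be tuned to $\Prob$. Its unbiasedness, however, may not rest on a parametric model or on known joint probabilities.

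Put $\eta=\max_i\Prob(E\ge2\mid A_i)$ and $r_{ij}=\Prob(A_i,A_j,E=2)$ for $i\ne j$. Define
\begin{equation}\label{F}
 F=\min\Big\{\sum_{i<j}\frac{r_{ij}}{\lambda_i+\lambda_j}\;:\;\lambda\ge0,\ \sum_i\lambda_ip_i=1\Big\},
\end{equation}
where terms with $r_{ij}=0$ are omitted, here and below.

\begin{Proposition}\label{prop:F}
If $\alpha<1$, $\eta<1$ and $\Prob(E=2)>0$, then
\[ \Vopt\ge(1-\eta)F\qquad\text{and}\qquad\sqrt{\Vord}\le\tfrac43\sqrt F+\sqrt{\alphaMax\Exp[E;E\ge3]}\,. \]
\end{Proposition}

\begin{proof}
Let $\lambda$ attain \eqref{F}, and put
\[ L_i=\sum_{j\ne i}\frac{r_{ij}}{\lambda_i+\lambda_j}\,,\qquad Q_i=\sum_{j\ne i}\frac{r_{ij}}{(\lambda_i+\lambda_j)^2}\,,\qquad r_i=\Prob(A_i,E=1)\ge(1-\eta)p_i\,. \]
Then $\sum_iL_i=2F$ and $\sum_i\lambda_iQ_i=F$. If $\lambda$ moves towards the $i$-th vertex of the feasible simplex, the objective has derivative $F-Q_i/p_i$. Hence $Q_i\le p_iF$.

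\emph{The lower bound.} We use a Cram\'er--Rao argument. Define a bounded variable
\[ h=\begin{cases}
 -F/(1-\alpha)&\text{on }\{E=0\},\\
 L_i/r_i&\text{on }A_i\cap\{E=1\},\\
 -1/(\lambda_i+\lambda_j)&\text{on }A_i\cap A_j\cap\{E=2\},\\
 0&\text{on }\{E\ge3\}.
\end{cases} \]
Then $\Exp[h;A_i]=0$, $\Exp[h;A]=F$ and $\Exp h=0$. Cauchy--Schwarz gives $L_i^2\le Q_i(p_i-r_i)$, so
\[ \Exp[h^2\mid A_i]=\frac{Q_i+L_i^2/r_i}{p_i}\le\frac{Q_i}{r_i}\le\frac F{1-\eta}\,. \]
For small $|\theta|$, the probability $(1+\theta h)\Prob$ gives mass $p_i$ to each $A_i$ and mass $\alpha+\theta F$ to $A$. Let an unbiased black-box estimator $\hat\alpha$ of finite variance observe $\omega_1,\dots,\omega_R$. The likelihood ratio of its run is $\prod_r(1+\theta h(\omega_r))$, so
\[ \Exp\Big[\hat\alpha\prod_r(1+\theta h(\omega_r))\Big]=\alpha+\theta F\,. \]
Comparing coefficients of $\theta$ gives $\Exp[\hat\alpha N]=F$, where $N=\sum_rh(\omega_r)$. The summands of $N$ are martingale differences, so $\Exp N=0$ and $\Exp N^2\le RF/(1-\eta)$. Thus $F^2\le\Var(\hat\alpha)\,RF/(1-\eta)$, as required.

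\emph{The upper bound.} Let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. Order the events by \emph{increasing} $\nu_i=\lambda_i\sqrt{U_i}$, and let $b_i$ be the sum of $r_{ij}$ over the $j$ preceding $i$. Then $p_i-a_i\le b_i+\Prob(A_i,E\ge3)$. By \eqref{sigma} and Cauchy--Schwarz,
\[ \sum_i\sigma_i\le\sum_i\sqrt{p_ib_i}+\sqrt{\alphaMax\Exp[E;E\ge3]}\,. \]
Each $r_{ij}$ is charged to the index with the larger $\nu$, so
\[ \Big(\sum_i\sqrt{p_ib_i}\Big)^2\le\Big(\sum_i\nu_ip_i\Big)\sum_{i<j}\frac{r_{ij}}{\max(\nu_i,\nu_j)}\,. \]
The first factor has mean $2/3$. If $\lambda_i\ge\lambda_j$ and $\lambda_i>0$, then
\begin{align*}
 \Exp\frac1{\max(\nu_i,\nu_j)}&=\int_0^\infty\min\{1,(\lambda_ix)^{-2}\}\min\{1,(\lambda_jx)^{-2}\}\dd x\\
 &=\frac{6\lambda_i-2\lambda_j}{3\lambda_i^2}
 =\frac{8\lambda_i^2-2(\lambda_i-\lambda_j)^2}{3\lambda_i^2(\lambda_i+\lambda_j)}\le\frac8{3(\lambda_i+\lambda_j)}\,.
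\end{align*}
The second factor thus has mean at most $8F/3$. By Cauchy--Schwarz once more, $\sum_i\sqrt{p_ib_i}$ has mean at most $\frac43\sqrt F$, and some ordering does at least this well.
\end{proof}

\begin{Theorem}\label{thm:ai}
Fix $d\ge2$. Suppose that $\Prob(E=2)>0$ and that, as $\gamma\to\infty$, we have $\alpha\to0$ and
\begin{equation}\label{AI}
 \max_ip_i=\Oh(\min_ip_i)\,,\qquad\Prob(E\ge2)=\oh(\alpha)\,,\qquad\Prob(E\ge3)=\oh(\Prob(E=2))\,.
\end{equation}
Then
\[ \limsup_{\gamma\to\infty}\frac{\Vord}{\Vopt}\le\frac{16}9\,. \]
If the events are also exchangeable, then \eqref{mixture} has normalised variance $(1+\oh(1))\Vopt$, and
\begin{equation}\label{Cd}
 \lim_{\gamma\to\infty}\frac{\Vord}{\Vopt}=C_d:=\frac4{d^2(d-1)}\Big(\sum_{i=1}^{d-1}\sqrt i\Big)^2,\qquad\text{where}\quad\lim_{d\to\infty}C_d=\frac{16}9\,.
\end{equation}
\end{Theorem}

\begin{proof}
In \eqref{F} we have $\lambda_i+\lambda_j\le1/\min_kp_k$, so $F\ge\Prob(E=2)\min_kp_k$. By \eqref{AI}, $\eta\to0$ and $\alphaMax\Exp[E;E\ge3]=\oh(F)$. The first claim follows from Proposition~\ref{prop:F}.

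In the exchangeable case write $p=p_1$ and $r=r_{12}$. By convexity the minimum in \eqref{F} is at $\lambda_i=1/\alphaMax$, so
\[ F=\tfrac12\alphaMax\Prob(E=2)=\tfrac14pr\,d^2(d-1)\,. \]
One replicate of \eqref{mixture} has variance at most its mean square distance from $\alphaMax$. This equals $\alphaMax\Exp[(E-1)^2/E;A]=(1+\oh(1))F$. With Proposition~\ref{prop:F} we get $\Vopt\sim F$. In any ordering, the event in position $i$ has $a_i\sim p$ and $p-a_i=(i-1+\oh(1))r$. Now \eqref{sigma} gives \eqref{Cd}.
\end{proof}

The constant $16/9$ also arises when fractional solutions of min sum vertex cover are rounded to orderings \cite{BBFT}. The objective there is different, and we do not use that result.

\subsection{Efficiency for normal distributions}

\begin{Corollary}\label{cor:normal}
Let $\bfX$ be a fixed nondegenerate normal vector with identical marginals, $d\ge2$, and let $A_i=\{X_i>\gamma\}$. Then $\limsup_{\gamma\to\infty}\Vord/\Vopt\le16/9$. For equicorrelated vectors the limit is $C_d$, so no smaller constant holds for all $d$.
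\end{Corollary}

\begin{proof}
Standardise the marginals, and let $\rho<1$ be the largest correlation. We have $\log p_i\sim-\gamma^2/2$. The bivariate density gives $\log\Prob(E\ge2)\sim-\gamma^2/(1+\rho)$. For distinct $i,j,k$,
\[ \Prob(A_i,A_j,A_k)\le\Prob(X_i+X_j+X_k>3\gamma)\le\exp\Big\{-\frac{3\gamma^2}{2+4\rho}\Big\}. \]
Since $1/2<1/(1+\rho)$, and $1/(1+\rho)<3/(2+4\rho)$ when $d\ge3$, the conditions \eqref{AI} hold.
\end{proof}

The vector \eqref{example} is not jointly normal, although at $\gamma=0$ its events are those of a normal vector with all correlations $1/2$. The logarithmic loss does occur for jointly normal vectors at every positive level, if $d$ is large enough. We prove the following in the Appendix.

\begin{Proposition}\label{prop:sphere}
Fix $\gamma>0$. There are normal vectors $\bfX\in\mathbb R^d$ of rank at most three, with standard marginals, such that $\alpha(\gamma)\le\Prob(\chi_3^2>\gamma^2)$ and
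\[ V_1\ge(\tfrac12-\oh(1))\log d\cdot\Smix\qquad\text{as }d\to\infty\,. \]
\end{Proposition}

\subsection{Efficiency for order statistics}

With $A_i=\{X_i>\gamma\}$ and $Y=1$, the quantity $\beta_n$ is the tail of the $n$-th largest component. For $n\ge2$ the best permutation can be as bad, in order of magnitude, as \eqref{trivial} allows.

\begin{Theorem}\label{thm:order}
Fix $n\ge2$. There is a constant $c_n>0$ such that, for every $d\ge4n+4$, some vector $\bfX\in\mathbb R^d$ satisfies
\[ \Smix^{(n)}\le3\beta_n^2\qquad\text{and}\qquad\Vord^{(n)}\ge c_nd^n\beta_n^2>0\qquad\text{for all }\gamma\ge0\,. \]
On the other hand, for any events, some subset ordering has second moment at most $(n+\oh(1))\log d\cdot\Smix^{(n)}$ as $d\to\infty$.
\end{Theorem}

\begin{proof}
The last claim is Theorem~\ref{thm:upper} applied to the $B_I$.

For the example, put $k=\lfloor d/4\rfloor$ and split $\{1,\dots,d\}$ into classes $J_1$ and $J_2$ of size at least $2k$. Call a set \emph{mixed} if it meets both classes. Let $N$ and $N'$ count the mixed sets of size $n+1$ and $n$ respectively. Let the random set $J$ be $J_1$, or $J_2$, or a uniformly chosen mixed set of size $n+1$, with probability $1/3$ each. Put $X_i=|Z|\Ind\{i\in J\}$, with $Z$ standard normal and independent of $J$. Then $\beta_n=\tau=\Prob(|Z|>\gamma)$.

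Give mixture probability $1/3$ to one $n$-subset of $J_1$, $1/3$ to one $n$-subset of $J_2$, and $1/(3N')$ to each mixed $n$-set. On $\{E\ge n\}$ the mixture density is at least $1/(3\tau)$ if $J=J_1$ or $J=J_2$. A mixed $n$-set $I$ has $\Prob(B_I)=\tau(d-n)/(3N)$, and double counting gives $N'(d-n)\le(n+1)N$. Because $n\ge2$, each mixed $(n+1)$-set contains at least $n$ mixed $n$-sets. For mixed $J$ the density is therefore at least
\[ \frac n{3N'}\cdot\frac{3N}{\tau(d-n)}\ge\frac n{(n+1)\tau}\ge\frac1{3\tau}\,. \]
Hence $\Smix^{(n)}\le3\tau^2$.

Now take any ordering, and read it until one class, say $J_1$, has supplied $k$ indices. Call the set of these indices $J_0$. At least $k$ indices of $J_2$ come later. For an $n$-set $I\subseteq J_0$ and any such later index $j$, the pattern $I\cup\{j\}$ is assigned to $I$. So $a_I\ge k\tau/(3N)$. The pattern $J_1$ lies in all these $B_I$ but is assigned to only one, so $\Prob(B_I)-a_I\ge\tau/3$ for all the others. As $N\le d^{n+1}$ and $k\ge n+1$,
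\[ \Vord^{(n)}\ge\Big[\binom kn-1\Big]^2\frac{k\tau^2}{9d^{n+1}}\ge c_nd^n\tau^2.\qedhere \]
\end{proof}

Corollary~\ref{cor:normal} has no analogue for $n=2$ either.

\begin{Example}[Two normal pairs]
Let $(X_1,X_2)$ and $(X_3,X_4)$ be independent standard normal pairs, each with correlation $1/3$. Put $p=\Prob(A_1)$ and $q=\Prob(A_1,A_2)$, so that $\log p\sim-\gamma^2/2$ and $\log q\sim-3\gamma^2/4$.

In any ordering we may assume by symmetry that $A_4$ comes last. The stratum $I=\{3,4\}$ then has $a_I=q(1-2p+q)$, which gives $\Vord^{(2)}\ge(2-\oh(1))pq^2$.

Now use a subset ordering which starts with $\{1,2\}$ and $\{3,4\}$. These two strata have $\sigma_I^2=0$ and $\sigma_I^2\le q^3$. Each of the other four has $\Prob(B_I)=p^2$ and $\Prob(B_I)-a_I\le2pq$. The normalised variance is $\Oh(q^3+p^3q)$. Every permutation of the events thus loses a factor of at least $\exp\{(\frac14-\oh(1))\gamma^2\}$ in variance.
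\end{Example}

\section{Numerical comparison}\label{scn:numerical}

The two test cases of \cite{ALR} are exchangeable. One is an equicorrelated normal vector. The other is a Laplace vector, that is, a standard normal vector multiplied by $\sqrt\zeta$ for an independent standard exponential $\zeta$. For the latter, Laplace's method shows that $k$ given components all exceed $\gamma$ with probability $\exp\{-(1+\oh(1))\gamma\sqrt{2k}\}$. Both cases therefore satisfy \eqref{AI}.

The estimator tested in \cite{ALR} divides its draws equally among the $d-1$ strata which have nonzero variance. In the notation of the proof of Theorem~\ref{thm:ai}, its normalised variance is asymptotic to $(d-1)\binom d2pr=(2-2/d)F$. Table~\ref{tbl} is computed from these formulas and involves no simulation.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$d$ & 2 & 3 & 4 & 10 & 100 & $\infty$\\
\midrule
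Mixture \eqref{mixture} & 1 & 1 & 1 & 1 & 1 & 1\\
Partition, equal allocation & 1 & 1.333 & 1.500 & 1.800 & 1.980 & 2\\
Partition, best order and allocation & 1 & 1.295 & 1.433 & 1.657 & 1.768 & 1.778\\
\bottomrule
\end{tabular}
\caption{Normalised variance divided by $\Vopt$, in the limit $\gamma\to\infty$, for exchangeable events satisfying \eqref{AI}.}\label{tbl}
\end{table}

For $d=4$ and large $\gamma$, the standard deviations tabulated in \cite{ALR} for the partition estimator are about $0.7$ times those of \eqref{mixture}. Our formulas give the ratio $\sqrt{3/2}$ per draw, and $\sqrt{1/2}\approx0.71$ if one draw from each of the three strata is counted as a single replicate. The tabulated values are consistent with the second convention.

\section{Conclusion}

Reordering and stratification bring $\hat\beta_1$ within a factor $(1+\oh(1))\log d$ of the best mixture in second moment, and in general no closer. For fixed $d$ and under \eqref{AI}, they bring its variance within $16/9+\oh(1)$ of the best unbiased black-box estimator. For $n\ge2$ they can leave $\hat\beta_n$ a factor of order $d^n$ from the best mixture, and one should order the subsets instead.

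\subsection{Future work}

We have bounded what the best permutation achieves, but have not given an efficient method for finding it exactly. The bounds in Corollary~\ref{cor:G} differ by a factor of up to two when $m$ is a power of $d$. For jointly normal vectors at a fixed level $\gamma>0$, the worst-case coefficient of $\log d$ lies between $1/2$ and $1$, and we do not know its value.

\appendix
\section{A jointly normal example}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
Let $\bm Z$ be standard normal in $\mathbb R^3$, and let $X_i=\langle v_i,\bm Z\rangle$ for unit vectors $v_i$. Write $p=\Prob(X_1>\gamma)$ and
\[ \Theta=\tfrac12\big(1-\gamma/|\bm Z|\big)_+\,. \]
A coordinate of a uniform point on the sphere is uniform on $[-1,1]$, so $\Prob(A_i\mid\Theta)=\Theta$. Also $A\subseteq\{|\bm Z|>\gamma\}=\{\Theta>0\}$, which gives the bound on $\alpha$. On $(0,1/2)$ the variable $\Theta$ has a bounded continuous density $g$, with $c=g(0+)>0$.

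Choose the $v_i$ independently and uniformly. Given $\bm Z$, the count $E$ is then binomial with parameters $d$ and $\Theta$. For $k\ge1$ we have
\[ \frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}\,. \]
Hence the average of $\Exp[1/E;A]$ over the $v_i$ is at most
\[ \int_0^{1/2}\min\Big\{1,\frac1{d\theta}+\frac3{(d\theta)^2}\Big\}g(\theta)\dd\theta=(c+\oh(1))\frac{\log d}d\,. \]
With $\theta_0=2(\log d)/d$, the average of $\delta=\Exp[1/\Theta;\Theta>\theta_0,E=0]$ is at most $\e^{-d\theta_0}/\theta_0\le1/d$. We can therefore fix the $v_i$ so that $\Exp[1/E;A]+\delta\le(c+\oh(1))(\log d)/d$. For this choice,
\[ \Smix\le dp\Exp[1/E;A]\le(c+\oh(1))\,p\log d\qquad\text{and}\qquad\delta=\oh(1)\,. \]

Put $\theta_1=1/\log d$, and let $c'=c+\oh(1)$ be the supremum of $g$ on $(0,\theta_1)$. Take any partition of $A$ into sets $D_i\subseteq A_i$. On $(0,\theta_1)$ the function $\phi_i(\theta)=\Prob(D_i\mid\Theta=\theta)g(\theta)/\theta$ takes values in $[0,c']$. Among such functions with a given integral, $\int\theta\phi_i(\theta)\dd\theta$ is smallest for $c'$ times the indicator of an initial interval. Hence
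\[ \Prob(D_i)\ge\int_0^{\theta_1}\theta\phi_i(\theta)\dd\theta\ge\frac1{2c'}\Big(\int_0^{\theta_1}\phi_i(\theta)\dd\theta\Big)^2. \]
Summing square roots,
\[ \sqrt{2c'}\sum_i\sqrt{\Prob(D_i)}\ge\Exp[1/\Theta;A,\Theta<\theta_1]\ge\int_{\theta_0}^{\theta_1}\frac{g(\theta)}\theta\dd\theta-\delta=(c+\oh(1))\log d\,. \]
By \eqref{sigma}, $S_1\ge(\frac12-\oh(1))\,cp\log^2d$. Since $c$ and $p$ do not depend on $d$, \eqref{VS} gives the same bound for $V_1$. Dividing by the bound on $\Smix$ completes the proof.
\end{proof}

\end{document}
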